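\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}

\title{Non-interacting fermions near a wall: an exact criterion for the hard-edge kernel, and the edge limits of monotone walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-interacting fermions near the edge of a fixed trap in $\R^d$, $d\ge1$, as the chemical potential tends to infinity. We first take any open set with Dirichlet boundary conditions and any non-negative, locally integrable potential. We prove that the hard-edge kernel of Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr is the limit at a given point, on the scale of the Fermi wavelength, if and only if the ground state energies of two small balls touching at that point behave as they do for a half-space. Convergence of the zero temperature density alone is also equivalent to this. We then take potentials which are monotone functions of the signed distance to a bounded $C^1$ domain, and find all non-empty local limits of the grand canonical gas around the classical turning surface. At zero temperature only the $d$-dimensional Airy, Bessel and hard-edge processes occur. At positive temperature one also finds their thermal versions, and the free gas at zero chemical potential in the whole space or a half-space. We give necessary and sufficient conditions on the profile for the Airy, Bessel and hard-edge limits. In particular, the trichotomy found in $d=1$ for the walls $x^{-\gamma}$ holds in every dimension.
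\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{General introduction and motivations}

The Pauli principle correlates the positions of trapped fermions even when they do not interact. In a one-dimensional harmonic trap at zero temperature, the positions are distributed like the eigenvalues of the Gaussian Unitary Ensemble. Their local statistics are therefore given by the sine kernel in the bulk and by the Airy kernel at the edge. Dean, Le Doussal, Majumdar and Schehr \cite{DLMS} extended these kernels to smooth traps in any dimension and at any temperature.

Traps with a wall were studied by Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr \cite{LLMS,Letter}, with the following results.
\begin{itemize}
\item Near the boundary of a spherical box, the kernel converges to a \emph{hard-edge kernel}, given by the method of images. A propagator argument extends this to twice differentiable boundaries.
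\item If the soft edge of a smooth potential is tuned to lie next to the wall, one finds kernels which interpolate between the hard-edge and Airy kernels.
\item In $d=1$, a potential $x^{-\gamma}$ gives the hard-edge kernel for $1\le\gamma<2$, the Bessel kernel for $\gamma=2$ and the Airy kernel for $\gamma>2$. The cases $\gamma=1,2$ are solved exactly and the others rest on scaling arguments. The case $d>1$ is left open.
\end{itemize}
In this paper we answer two converse questions. Exactly which traps produce the hard-edge kernel? Can a fixed monotone wall produce a limit other than the hard-edge, Bessel and Airy kernels, and which walls produce each of them?

The closest rigorous results give sufficient conditions under smoothness assumptions. Ivrii \cite{Ivrii} proved the image formula on the microscopic scale, with a sharp remainder, for smooth boundaries and coefficients. Deleporte and Lambert \cite{DL} proved bulk and Airy universality for smooth semiclassical potentials in any dimension. Bornemann \cite{Bor}, following Borodin and Olshanski \cite{BO}, obtained the sine, Airy and Bessel kernels from resolvent convergence of Sturm--Liouville operators. His limits hold in the strong operator topology, and he points out that the method does not give convergence of traces. Frank and Larson \cite{FL} studied eigenvalue sums for inverse square walls. Necessary and sufficient conditions for universality were found by Eichinger, Luki\'c and Woracek \cite{ELW} in a different setting, that of Christoffel--Darboux kernels in the spectral variable. We know of no earlier necessary conditions, or classification of edge limits, for the positions of trapped fermions.

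\subsection{Main results}

We set $\hbar^2/2m=k_B=1$. A \emph{trap} is a Borel function $V:\R^d\to(-\infty,+\infty]$, bounded below, such that $\Omega=\{V<\infty\}$ is open and $V\in L^1_{\rm loc}(\Omega)$. The Hamiltonian $H=-\Delta+V$ is defined by closing the form $q(u)=\int|\nabla u|^2+V|u|^2$ from $C_c^\infty(\Omega)$. Functions and operators are extended by zero outside $\Omega$. Put
\[
f_\theta(E)=\frac1{1+e^{E/\theta}}\quad(\theta>0),\qquad f_0=\one_{(-\infty,0]} .
\]
The \emph{gas} at chemical potential $\mu$ and temperature $T\ge0$ is the determinantal point process with kernel $f_T(H-\mu)$. This is the grand canonical ensemble; at $T=0$ it is the ground state with all levels up to $\mu$ filled. The limit $\mu\to\infty$ is taken through all real values.

We observe the gas in coordinates $z+wRx$, with a centre $z\in\R^d$, a scale $w>0$ and $R\in O(d)$. The \emph{rescaled kernel}, which is the kernel of the gas in the variable $x$, is
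\begin{equation}\label{rescale}
f_{w^2T}\big(-\Delta+w^2[V(z+wRx)-\mu]\big).
\end{equation}
We say that $K_n\to K$ \emph{locally in trace norm} if $\|\one_B(K_n-K)\one_B\|_1\to0$ for every ball $B$.

Write $x=(x_1,x')$ and $\R^d_\pm=\{\pm x_1>0\}$. For $\alpha,\theta\ge0$, the Airy and Bessel kernels are
\begin{align}
K^{\Ai}_\theta(x,y)&=\int\frac{d^{d-1}l}{(2\pi)^{d-1}}\,e^{il\cdot(x'-y')}\int_\R f_\theta(E+|l|^2)\Ai(-x_1-E)\Ai(-y_1-E)\,dE,\label{airy}\\
K^{\alpha}_\theta(x,y)&=\int\frac{d^{d-1}l}{(2\pi)^{d-1}}\,e^{il\cdot(x'-y')}\int_0^\infty f_\theta(\xi^2+|l|^2-1)\,\phi_\alpha(\xi x_1)\phi_\alpha(\xi y_1)\,d\xi,\label{bessel}
\end{align}
where $\phi_\alpha(s)=\sqrt s\,J_{\alpha+1/2}(s)\one_{s>0}$. The integral over $l$ is absent if $d=1$. The hard-edge kernel of \cite{LLMS} is $K^0_\theta$. At zero temperature, for $x,y\in\R^d_+$ and $y^*=(-y_1,y')$,
\[
K^0_0(x,y)=K^{\rm b}(|x-y|)-K^{\rm b}(|x-y^*|),\qquad K^{\rm b}(s)=\frac{J_{d/2}(s)}{(2\pi s)^{d/2}} .
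\]
Its density $\rho^{\rm e}(x_1)=K_0^0(x,x)$ is positive exactly when $x_1>0$.

\subsubsection{Hard-edge kernel in an arbitrary trap}

For a ball $B$ let
\[
\cE(B)=\inf\{q(u):u\in C_c^\infty(B\cap\Omega),\ \|u\|=1\},\qquad \inf\emptyset=\infty .
\]
Let $\cE_d$ be the lowest Dirichlet eigenvalue of $-\Delta$ in the unit ball.

\begin{theorem}[Two-ball criterion]\label{T1}
Let $V\ge0$ be a trap, $p\in\R^d$, and $(R_k)_{k>0}$ any family in $O(d)$. Put $n_k=R_ke_1$, and let $B_k^\pm$ be the open ball of centre $p\pm n_k/k$ and radius $1/k$. Observe the gas at $\mu=k^2$ in the coordinates $p+R_kx/k$. As $k\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] $k^{-2}\cE(B_k^+)\to\cE_d$ and $k^{-2}\cE(B_k^-)\to\infty$.
\item[(b)] At $T=0$, the rescaled density converges vaguely to $\rho^{\rm e}(x_1)$.
\item[(c)] At $T=0$, the rescaled gas converges in law to the process with kernel $K_0^0$.
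\item[(d)] Whenever $T/\mu\to\theta\in[0,\infty)$, the rescaled kernel converges to $K^0_\theta$ locally in trace norm.
\end{enumerate}
\end{theorem}

Call $\Omega$ \emph{flat at} $p\in\partial\Omega$ if, for every $\epsilon>0$ and all large $k$, the set $kR_k^{-1}(\Omega-p)$ contains $\{x_1>\epsilon,\ |x|<1/\epsilon\}$ and misses $\{x_1<-\epsilon,\ |x|<1/\epsilon\}$. The normals $n_k$ need not converge, so no tangent plane is required.

\begin{corollary}\label{C1}
Suppose that $\Omega$ is flat at $p$, that $V\ge0$, and that $V(x)\dist(x,\partial\Omega)^2\to0$ as $x\to p$ in $\Omega$. Then (a)--(d) hold, and the convergence in (d) is also locally uniform. For a Lipschitz domain with $V=0$ inside, flatness at $p\in\partial\Omega$ is also necessary.
\end{corollary}

For general open sets (a) is weaker than flatness. For example, it holds at $p=0$ with $n_k=e_1$ for the complement of the planes $x_1=0,-1,-\frac12,-\frac13,\dots$

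\subsubsection{Monotone walls: soft and hard edges}

Let $\mathcal D\subset\R^d$ be a bounded domain with $C^1$ boundary, and let $\delta$ be the signed distance to $\partial\mathcal D$, positive inside. A \emph{monotone wall} is a trap $V=v\circ\delta$, where $v:\R\to[0,\infty]$ is non-increasing and of one of two kinds:
\begin{itemize}
\item $v=\infty$ exactly on $(-\infty,0]$. We then put $s_0=0$.
\item $v$ is finite and $v(s)\to\infty$ as $s\to-\infty$. We then put $s_0=-\infty$.
\end{itemize}
No continuity is assumed. This class contains the hard box, the singular walls, and all non-negative confining potentials which are non-decreasing functions of $|x|$.

The classical turning surface is $\{\delta=r(\mu)\}$, where
\[
r(\mu)=\inf\{s:v(s)\le\mu\}\downarrow s_0\qquad(\mu\to\infty).
\]
Let $z_\mu$ be any point on it. Let $R_\mu\in O(d)$ send $e_1$ to the inner normal at a point of $\partial\mathcal D$ nearest to $z_\mu$. A \emph{local scale} is any positive function $w(\mu)=o(1+|r(\mu)|)$. We observe the gas in the coordinates $z_\mu+w(\mu)R_\mu x$, and put
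\[
W_\mu(s)=w(\mu)^2\big[v(r(\mu)+w(\mu)s)-\mu\big].
\]
Convergence of monotone functions means convergence at the continuity points of the limit.

\begin{theorem}[Classification]\label{T2}
Take a monotone wall, a local scale $w$ and any temperatures $T(\mu)\ge0$. The rescaled gas converges in law to a locally finite point process, not almost surely empty, if and only if the following holds after multiplying $w$ by a constant: $w^2T\to\theta<\infty$ and $W_\mu\to W$, where $W$ is one of
\begin{enumerate}
\item[(A)] $W(s)=-s$;
\item[(B)] $W(s)=a(s+\sqrt a)^{-2}-1$ for $s>-\sqrt a$ and $W=\infty$ otherwise, where $a=\alpha(\alpha+1)$, $\alpha\ge0$;
\item[(Z)] $W(s)=0$ for $s>\sigma$ and $W=\infty$ otherwise, where $\sigma\in[-\infty,0]$. This case requires $\theta>0$.
\end{enumerate}
The rescaled kernel then converges locally uniformly and locally in trace norm. The limit is $K_\theta^{\Ai}(x,y)$ in case (A) and $K^\alpha_\theta(x+\sqrt a\,e_1,y+\sqrt a\,e_1)$ in case (B). In case (Z) it is $f_\theta(-\Delta)$, for the Dirichlet Laplacian on $\{x_1>\sigma\}$.
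\end{theorem}

The hard edge is case (B) with $\alpha=0$. Case (Z) occurs, for instance, in the hard box with $T\gg\mu$ and $w=T^{-1/2}$.

\begin{theorem}[Domains of attraction]\label{T3}
Take a monotone wall with profile $v$.
\begin{enumerate}
\item[(i)] $W_\mu$ has the limit (B) for some local scale if and only if $s_0=0$ and
\[
\lim_{s\downarrow0}s^2v(s)=\alpha(\alpha+1).
\]
In this case $w\sqrt\mu\to1$ and $r\sqrt\mu\to\sqrt{\alpha(\alpha+1)}$.
\item[(ii)] $W_\mu$ has the limit (A) for some local scale if and only if $v(s)\to\infty$ as $s\downarrow s_0$ and there is a $C^2$ function $\tilde v$ on an interval $(s_0,s_1)$ with $\tilde v'<0$ and
\begin{equation}\label{mises}
\tilde v''=o(|\tilde v'|^{4/3}),\qquad v-\tilde v=o(|\tilde v'|^{2/3})\qquad(s\downarrow s_0).
\end{equation}
One can then take $w=|\tilde v'(r)|^{-1/3}$.
\end{enumerate}
\end{theorem}

The first condition in \eqref{mises} is the familiar WKB condition for linearising a potential at a turning point; compare \cite[Appendix A]{DLMS}. The theorem shows that it is necessary, up to the perturbations allowed by the second condition.

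\subsubsection{Singular potentials}

\begin{corollary}\label{C2}
Take a monotone wall in any dimension, with $s_0=0$ and $v(s)\sim c\,s^{-\gamma}$ as $s\downarrow0$, where $c,\gamma>0$.
\begin{itemize}
\item For $\gamma<2$, case (B) holds with $\alpha=0$.
\item For $\gamma=2$, case (B) holds with $\alpha(\alpha+1)=c$.
\item For $\gamma>2$, case (A) holds if $v(s)=c\,s^{-\gamma}\big(1+o(s^{(\gamma-2)/3})\big)$. This is sharp: there is a profile $v(s)=s^{-\gamma}\big(1+O(s^{(\gamma-2)/3})\big)$ for which the gas at $T=0$ has no non-empty limit on any local scale.
\end{itemize}
\end{corollary}

Section \ref{S2} develops the convergence tools, and Section \ref{S3} proves Theorem \ref{T1} and Corollary \ref{C1}. Section \ref{S4} proves Theorem \ref{T2}. Its main point is that the law of the limit determines the limiting potential, which a shift of $\mu$ then forces to be self-similar. Section \ref{S5} proves Theorem \ref{T3} and Corollary \ref{C2}. Appendices \ref{AppA} and \ref{AppB} contain two technical proofs.

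\section{Determinantal structure and local limits}\label{S2}

\subsection{General framework}

We use the following standard facts.

A locally trace class operator $0\le K\le1$ defines a determinantal process \cite{Sosh}. The number of points in a bounded set $B$ has mean $\tr\one_BK\one_B$, and its variance is at most its mean. When $\tr\one_BK\one_B=\int_B\rho$ for all $B$ we call $\rho$ the \emph{density} of $K$, and we use the same word for other non-negative operators. The counts in disjoint sets $B,B'$ have covariance $-\int_B\int_{B'}|K|^2$, so the law determines $|K(x,y)|$ almost everywhere. Local convergence in trace norm implies convergence in law.

If $V\ge0$, the heat kernel is dominated by the free one \cite{Ouh}:
\begin{equation}\label{dom}
0\le e^{-tH}(x,y)\le\Gamma_t(x-y):=(4\pi t)^{-d/2}e^{-|x-y|^2/4t}.
\end{equation}
Taking $t=1/E$, we see that $\one(H\le E)$ has density at most $C_dE^{d/2}$. The bound \eqref{dom} also gives the Davies--Gaffney estimate, so $\cos(t\sqrt H)$ enlarges supports by a distance at most $|t|$ \cite{Sik}.

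Finally, for $u\in D(H)$ and real $\chi\in C_c^\infty(\R^d)$ we have the localisation formula
\begin{equation}\label{ims}
q(\chi u)=\operatorname{Re}\langle\chi^2u,Hu\rangle+\big\||\nabla\chi|u\big\|^2 .
\end{equation}

\subsection{A local bound on the density}

The potential in \eqref{rescale} can be very negative far from the origin, so we need a bound which uses only local information. We use Levitan's wave equation method \cite{Lev}. Write $B_L$ for the ball of radius $L$ around $0$.

\begin{lemma}\label{local}
Let $V$ be a trap with $V\ge-M$ on $B_{L+1}$, where $M\ge0$. Let $G$ be a Borel function with $0\le G(E)\le(1+|E|)^2e^{-c\max(E,0)}$, where $c>0$. Then $G(H)$ has density at most $C(d,M,c)$ on $B_L$.
\end{lemma}

\begin{proof}
Let $A=-\Delta+\max(V,-M)+M\ge0$. Then $A-(H+M)$ is multiplication by a bounded function which vanishes on $B_{L+1}$. Let $B\subset B_L$ be a Borel set. Finite propagation speed for $A$ and Duhamel's formula give
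\[
\cos(t\sqrt{H+M})\one_B=\cos(t\sqrt A)\one_B\qquad(|t|<1).
\]
Fix an even $\varphi\in C_c^\infty(-1,1)$ with $\varphi\ge0$, $\int\varphi=1$ and $\varphi(3/4)>0$. For $0<\tau\le1$ put $F_\tau(E)=\int\varphi(t)\cos(\tau t\sqrt{E+M})\,dt$. Then
\[
\tr\one_BF_\tau(H)^2\one_B=\tr\one_B\hat\varphi(\tau\sqrt A)^2\one_B\le C|B|\tau^{-d},
\]
because $\hat\varphi$ decays rapidly and $\one(A\le E)$ has density at most $C_dE^{d/2}$.

If $E\ge-M$ and $\tau=(1+M+E)^{-1/2}$, then $F_\tau\ge\cos1$ on $(-\infty,E]$. If $E<-M$, the cosine is a hyperbolic cosine, and $F_1\ge C^{-1}e^{\sqrt{|E|}/2}$ on $(-\infty,E]$. So $\tr\one_B\one(H\le E)\one_B$ is at most $C|B|(1+M+E)^{d/2}$ in the first case and $C|B|e^{-\sqrt{|E|}}$ in the second. Summing over unit intervals of energy proves the lemma.
\end{proof}

Call a sequence of traps $V_n$ \emph{tame} if it is bounded below on each ball, uniformly in $n$. In the rest of this section $\theta_n\to\theta<\infty$, $K_n=f_{\theta_n}(H_n)$, and $\rho_n$ is the density of $K_n$.

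\begin{lemma}\label{compact}
Let $(V_n)$ be tame.
\begin{enumerate}
\item[(i)] On each ball $B$, both $\rho_n$ and $\int_{B\cap\Omega_n}|V_n|\rho_n$ are bounded uniformly in $n$. Every subsequence of $(K_n)$ has a further subsequence which converges weakly and locally in trace norm.
\item[(ii)] Let $H$ be self-adjoint on $L^2(\Omega)$ for some open set $\Omega$, with no eigenvalue at $0$. If $(H_n-\zeta)^{-1}\to(H-\zeta)^{-1}$ weakly for all $\zeta\notin\R$, then $K_n\to f_\theta(H)$ locally in trace norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{local}, $K_n$ and $H_n^2K_n$ have uniformly bounded densities on $B$. Let $\chi\in C_c^\infty(B)$ be real. Apply \eqref{ims} to $u_j=K_n^{1/2}g_j$, where $(g_j)$ is an orthonormal basis, and sum over $j$. By tameness,
\[
\sum_j\|\nabla(\chi u_j)\|^2+\int_{\Omega_n}|V_n|\chi^2\rho_n\le C.
\]
Let $S_n=\chi K_n\chi$, and let $P$ be the finite rank projection on the Dirichlet modes of $B$ with energy at most $E$. Then $\tr(1-P)S_n\le C/E$, so $\|S_n-PS_nP\|_1\le CE^{-1/2}$. Hence $(S_n)$ is relatively compact in trace norm. A diagonal argument finishes the proof.

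(ii) Let $g\in L^2$ have compact support. Its spectral measures $\nu_n$ for $H_n$ converge vaguely to its spectral measure $\nu$ for $H$, because their Stieltjes transforms converge. Lemma \ref{local} bounds $\int_{E\le0}|E|\,d\nu_n$, so no mass escapes to $-\infty$. Moreover $f_{\theta_n}\to f_\theta$ uniformly outside any neighbourhood of $0$, $f_\theta(+\infty)=0$ and $\nu(\{0\})=0$. Thus $\langle g,K_ng\rangle\to\langle g,f_\theta(H)g\rangle$, which identifies the limits in (i).
\end{proof}

\subsection{Traps converging to a flat profile}

Let $W:\R\to(-\infty,\infty]$ be non-increasing and not identically infinite. Put $\sigma=\inf\{s:W(s)<\infty\}$ and $\Omega_W=\{x_1>\sigma\}$. We write $V_n\to W$ if
\begin{itemize}
\item $(V_n)$ is tame;
\item on each compact subset of $\Omega_W$, the $V_n$ are eventually uniformly bounded and converge almost everywhere to $W(x_1)$;
\item on each compact subset of $\{x_1<\sigma\}$, they tend uniformly to $+\infty$.
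\end{itemize}
Uniform convergence of kernels is understood in the essential supremum norm.

\begin{lemma}\label{uniform}
Suppose that $V_n\to W$ and that $K_n\to K$ locally in trace norm. Then $K(x,y)$ is continuous and vanishes outside $\Omega_W\times\Omega_W$, and $K_n(x,y)\to K(x,y)$ locally uniformly on $\R^{2d}$.
\end{lemma}

Let $H_W=-\Delta+W(x_1)$ on $L^2(\Omega_W)$. Its domain consists of those $u$ for which $(-\Delta+W)u\in L^2(\Omega_W)$, the extension of $u$ by zero lies in $H^1_{\rm loc}(\R^d)$, and $|W||u|^2$ is integrable on bounded subsets of $\Omega_W$.

\begin{proposition}\label{conv}
Suppose that $W(s)\ge-C(1+|s|)$. Then $H_W$ is self-adjoint and has no eigenvalues, and its spectrum is the closure of $(\inf W,\infty)$. If $V_n\to W$, then $K_n\to f_\theta(H_W)$ locally uniformly and locally in trace norm.
\end{proposition}

These two statements are proved in Appendices \ref{AppA} and \ref{AppB}. For $W(s)=-s$, the Fourier transform in $x'$ and the Airy transform in $x_1$ give $f_\theta(H_W)=K_\theta^{\Ai}$. For $W(s)=\alpha(\alpha+1)s^{-2}-1$ on $s>0$, the finite energy condition selects the Friedrichs extension, and the Hankel transform gives $f_\theta(H_W)=K_\theta^\alpha$.

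Proposition \ref{conv} also yields the finite temperature crossover proposed in \cite[Section 5]{LLMS}. Take the potential $\Lambda u$ in a $C^1$ box $\mathcal D$, where $u\in C^1(\overline{\mathcal D})$ and $-\nabla u(p)$ is the inner unit normal at $p\in\partial\mathcal D$. Let $\Lambda\to\infty$ and $w=\Lambda^{-1/3}$, with $w^2(\Lambda u(p)-\mu)\to\ell$ and $w^2T\to\theta$. The traps rescaled at $p$ converge to $W(s)=\ell-s$ on $s>0$, so the kernels converge to $f_\theta(H_W)$. Here the trap varies with $\mu$, unlike in Theorem \ref{T2}.

\section{Hard-edge kernel in an arbitrary trap}\label{S3}

We prove Theorem \ref{T1}. Put $V_k(x)=k^{-2}V(p+R_kx/k)$ and $A_k=-\Delta+V_k$. Let $\Omega_k$, $q_k$ and $\cE^{(k)}$ be the corresponding open set, form and ground state energy. The rescaled kernel is $f_{T/\mu}(A_k-1)$. Let $A_+$ be the Dirichlet Laplacian on $\R^d_+$.

Clearly (d) implies (c). The counts in a bounded set have bounded second moments, so (c) implies (b). Two implications remain.

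\subsection{From the two balls to the kernel}

Assume (a). We verify that the forms converge in the sense of Mosco \cite{Mosco}. Fix $L\ge1$, and consider a sequence $k\to\infty$ along which $m_k=R_k^{-1}n_{k/L}$ converges to a unit vector $m$. Condition (a) at $k/L$ reads
\[
\cE^{(k)}(B(Lm_k,L))\to\cE_d/L^2,\qquad \cE^{(k)}(B(-Lm_k,L))\to\infty .
\]
This has two consequences.
\begin{enumerate}
\item[(M1)] If $q_k(u_k)+\|u_k\|^2$ is bounded, then $u_k\to0$ in $L^2_{\rm loc}(B(-Lm,L))$.
\item[(M2)] Every $\phi\in C_c^\infty(B(Lm,L))$ is the $H^1$ limit of functions $\phi_k\in C_c^\infty(\Omega_k)$ with $\int V_k|\phi_k|^2\to0$.
\end{enumerate}
For (M1), let $\chi\in C_c^\infty(B(-Lm,L))$. For large $k$ we have $\|\chi u_k\|^2\le q_k(\chi u_k)/\cE^{(k)}(B(-Lm_k,L))$, which tends to $0$.

For (M2), choose real normalised $\psi_k\in C_c^\infty(B(Lm_k,L)\cap\Omega_k)$ with $q_k(\psi_k)\to\cE_d/L^2$. Since $\|\nabla\psi_k\|^2\ge\cE_d/L^2$ and $V_k\ge0$, we get $\int V_k\psi_k^2\to0$. The lowest Dirichlet eigenvalue of a ball is simple and isolated. So, after changes of sign, $\psi_k$ converges in $H^1(\R^d)$ to the positive ground state $\psi$ of $B(Lm,L)$. Take $\phi_k=(\phi/\psi)\psi_k$.

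Now compare (M1) for $L$ with (M2) for the radius $1$, for which $m=e_1$. The balls $B(-Lm,L)$ and $B(e_1,1)$ must be disjoint. Both have $0$ on their boundary, so $m=e_1$. Thus $m_k\to e_1$ for every $L$. The balls $B(\pm Le_1,L)$ exhaust $\R^d_\pm$, so (M1) holds on $\R^d_-$ and (M2) holds on $\R^d_+$.

Let $\zeta\notin\R$ and $u_k=(A_k-\zeta)^{-1}g$. Then $q_k(u_k)+\|u_k\|^2$ is bounded. By (M1), any weak $H^1$ limit $u$ vanishes on $\R^d_-$, so $u\in H^1_0(\R^d_+)$. Test the equation for $u_k$ against the functions $\phi_k$ of (M2). The potential term tends to $0$ by the Cauchy--Schwarz inequality, so $(-\Delta-\zeta)u=g$ in $\R^d_+$. Hence the resolvents converge weakly to that of $A_+$, and Lemma \ref{compact}(ii) gives (d).

\subsection{From the density to the two balls}

Assume (b). For $E>0$ let $\rho_{k,E}\le C_dE^{d/2}$ be the density of $\one(A_k\le E)$. With $k'=k\sqrt E$,
\[
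\rho_{k,E}(x)=E^{d/2}\rho_{k',1}\big(\sqrt E\,R_{k'}^{-1}R_kx\big).
\]
By (b), every weak-$*$ limit point of $\rho_{k,E}$ is therefore $E^{d/2}\rho^{\rm e}(\sqrt E\,m\cdot x)$ for some unit vector $m$. Since $\rho_{k,E}$ is monotone in $E$, one of the half-spaces $\{m\cdot x>0\}$ and $\R^d_+$ contains the other. So $m=e_1$, and $\rho_{k,E}$ converges weak-$*$ to the density of $\one(A_+\le E)$.

Let $p_k$ and $p_+$ be the heat kernels of $A_k$ and $A_+$. A Laplace transform in $E$ gives, for every $t>0$ and every bounded Borel set $B$,
\begin{equation}\label{norms}
\int_B\int_{\R^d}p_k(t,x,y)^2\,dy\,dx=\tr\one_Be^{-2tA_k}\one_B\longrightarrow\int_B\int_{\R^d}p_+(t,x,y)^2\,dy\,dx .
\end{equation}
For $B=B(-e_1,1)$ the limit is $0$. By Jensen's inequality, $e^{-\cE^{(k)}(B)}\le\tr\one_Be^{-A_k}\one_B$. This proves the second half of (a).

By \eqref{norms} and symmetry, $p_k(t,x,y)\to0$ locally in measure on the set where $x$ or $y$ lies in $\R^d_-$. Write $p_k(t)$ as the $j$-fold composition of $p_k(t/j)$. By \eqref{dom} and dominated convergence, the chains $x=x^{(0)},x^{(1)},\dots,x^{(j)}=y$ which visit $\R^d_-$ contribute $o(1)$ in $L^1(B\times\R^d)$. The other chains contribute at most the kernel of $(\one_{\R^d_+}e^{t\Delta/j}\one_{\R^d_+})^j$. This kernel is $\Gamma_t(x-y)$ times the probability that a Brownian bridge lies in $\R^d_+$ at the times $it/j$. Along powers of two it decreases to $p_+(t,x,y)$. Hence
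\[
(p_k-p_+)_+\to0\quad\text{in }L^1(B\times\R^d).
\]
The kernels are non-negative and uniformly bounded. Using \eqref{norms}, with all integrals over $B\times\R^d$, we obtain
\[
\int(p_k-p_+)^2\le\int|p_k^2-p_+^2|=2\int(p_k^2-p_+^2)_+-\int(p_k^2-p_+^2)\longrightarrow0 .
\]
So $e^{-tA_k}\to e^{-tA_+}$ strongly for all $t>0$, and therefore $(1+A_k)^{-1}\to(1+A_+)^{-1}$ strongly.

Let $u\in C_c^\infty(B(e_1,1))$ and $u_k=(1+A_k)^{-1}(1-\Delta)u$, so that $u_k\to u$ in $L^2$. Let $\chi\in C_c^\infty(B(e_1,1))$ equal $1$ near the support of $u$. Then $\|\chi u_k\|\to\|u\|$, and \eqref{ims} gives $q_k(\chi u_k)\to\|\nabla u\|^2$. Hence $\limsup\cE^{(k)}(B(e_1,1))\le\cE_d$. The reverse inequality holds for every $k$ because $V_k\ge0$. This proves (a), and Theorem \ref{T1}. \qed

\subsection{Flat boundary points}

Under the hypotheses of Corollary \ref{C1}, $V_k-1\to W$, where $W=-1$ on $(0,\infty)$ and $W=\infty$ elsewhere. Proposition \ref{conv} gives the first assertion.

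Now let $\Omega$ be Lipschitz, with $V=0$ inside, and assume (a). By the Arzel\`a--Ascoli theorem, every sequence of sets $\Omega_k$ has a subsequence whose boundaries converge locally uniformly to the boundary of a rotated Lipschitz epigraph $G$. Property (M1) gives $G\cap\R^d_-=\emptyset$, and (M2) gives $\R^d_+\subset\overline G$. So $G=\R^d_+$, and $\Omega$ is flat at $p$. \qed

\section{Monotone walls at any temperature}\label{S4}

We prove Theorem \ref{T2}. Put $\theta_\mu=w^2T$. The function $W_\mu$ is non-increasing, and
\begin{equation}\label{signs}
W_\mu>0\ \text{on }(-\infty,0),\qquad -w^2\mu\le W_\mu\le0\ \text{on }(0,\infty).
\end{equation}
In identities between limiting profiles we use right-continuous versions.

\subsection{Flattening the wall}

The rescaled trap is $V_\mu=W_\mu\circ\delta_\mu$, where $\delta_\mu(x)=(\delta(z_\mu+wR_\mu x)-r)/w$ is $1$-Lipschitz and vanishes at $0$. We claim that $\delta_\mu(x)\to x_1$ locally uniformly.

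At almost every $y$, $\nabla\delta(y)$ is the inner normal at a point of $\partial\mathcal D$ nearest to $y$. Let $|y-z_\mu|=O(w)$. If $s_0=0$, the nearest boundary points of $y$ and $z_\mu$ are at distance $o(1)$, so their normals differ by $o(1)$. If $s_0=-\infty$, then $|z_\mu|\to\infty$ and $w=o(|z_\mu|)$, so both normals equal $-z_\mu/|z_\mu|+o(1)$. In both cases $\nabla\delta_\mu\to e_1$ in $L^\infty_{\rm loc}$, which proves the claim.

By monotonicity, if $W_{\mu_n}\to W$ and $W>-\infty$, then $V_{\mu_n}\to W$ in the sense of Section \ref{S2}. Proposition \ref{conv} now gives the ``if'' part of the theorem and the statements about kernels. The limits are non-empty because of the description of the spectrum.

From now on we assume that the rescaled gas converges in law to a process which is not almost surely empty.

\subsection{Compactness of the profiles}

\begin{lemma}\label{tight}
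We have $\limsup\theta_\mu<\infty$, and $\liminf W_\mu(s)>-\infty$ for every $s$.
\end{lemma}

\begin{proof}
Put $h=\theta_\mu-W_\mu$. Since $\theta_\mu\ge0\ge W_\mu(1)$, it suffices to exclude that $h(s)\to\infty$ along a sequence of values of $\mu$, for a fixed $s$. Suppose that this happens.

Fix an integer $j$ and a $j$-dimensional subspace of $C_c^\infty(B_1)$. Choose $L$ so that $\|\Delta u\|\le\frac12L^2\|u\|$ on this subspace. As in Borel's lemma on increasing functions, put $\xi_0=s$ and $\xi_{i+1}=\xi_i+2Lh(\xi_i)^{-1/2}$. For fixed $\mu$ the function $h$ is bounded above, so there is a first $i$ with $h(\xi_{i+1})\le2h(\xi_i)$. Summing a geometric series gives $\xi_{i+1}\le s+7Lh(s)^{-1/2}$.

Let $M=h(\xi_i)$. For large $\mu$ there is a point $y$ on the $x_1$-axis with $|y|\le|s|+2$ and $\delta_\mu(y)=(\xi_i+\xi_{i+1})/2$. On the ball $B(y,LM^{-1/2})\subset B_{|s|+3}$ we have $-2M\le V_\mu-\theta_\mu\le-M$. Move our subspace to this ball by scaling and translation. Let $\tilde H=-\Delta+V_\mu-\theta_\mu$ and $P=\one(\tilde H\le0)$. A unit vector $u$ in the subspace satisfies
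\[
2M\|(1-P)u\|\le\|(\tilde H+2M)u\|\le\tfrac12M+M,
\]
so $\langle u,Pu\rangle\ge7/16$. The rescaled kernel is at least $P/(1+e)$. So the mean number of points in $B_{|s|+3}$ is eventually at least $7j/(16(1+e))$.

As $j$ is arbitrary, this mean tends to infinity. The variance is at most the mean, so the number of points tends to infinity in probability. This contradicts convergence in law.
\end{proof}

Let $\mathcal L$ be the set of subsequential limits $(W,\theta)$ of $(W_\mu,\theta_\mu)$. By Helly's theorem and Lemma \ref{tight}, every sequence $\mu_n\to\infty$ has a subsequence with a limit in $\mathcal L$, and each such limit has $W>-\infty$ and $\theta<\infty$. By Lemma \ref{compact}(i), the kernels converge along a further subsequence to some $K$. Each such $K$ defines the limit process. So $K\ne0$, and $|K(x,y)|$ does not depend on the subsequence.

\subsection{The law determines the potential}

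At this stage $W$ could decrease so fast that $H_W$ is not self-adjoint. The next lemma therefore uses only local equations. Adding a variable in order to apply unique continuation is a device from Jerison and Lebeau \cite{JL}.

\begin{lemma}\label{inverse}
Let $V_n\to W$ and $\hat V_n\to\hat W$, with convergent temperatures. Suppose that the kernels converge locally in trace norm to $K$ and $\hat K$, and that $|K|=|\hat K|\not\equiv0$. Then $\hat W=W+c$ for a constant $c$, and $\hat K=K$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the linear space of bounded real symmetric operators $S$ on $L^2(\Omega_W)$ with the following property. For each $g$ there is a $C^1$ function $U$, even in $t$, such that
\begin{equation}\label{ell}
(\partial_t^2+\Delta)U=W(x_1)U\ \text{ weakly in }\R\times\Omega_W,\qquad U(0,\cdot)=Sg .
\end{equation}

We have $K\in\mathcal C$. Indeed, $U_n(t,\cdot)=\cosh(t\sqrt{H_n})K_ng$ is bounded in $L^2$, uniformly in $n$ and locally uniformly in $t$. It solves the equation in \eqref{ell} with $V_n$ in place of $W$. By interior elliptic estimates, a subsequence converges in $C^1_{\rm loc}(\R\times\Omega_W)$.

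Next, if $S\in\mathcal C$ and $\one_BS\one_{B'}=0$ for two balls $B,B'\subset\Omega_W$, then $S=0$. We use unique continuation in this form: an $H^2_{\rm loc}$ solution of a Schr\"odinger equation with locally bounded potential on a connected open set vanishes identically if it vanishes on a non-empty open subset \cite[Theorem 17.2.6]{Hor}. For $g\in L^2(B')$, the function $U$ has zero Cauchy data on $\{0\}\times B$. So $\one_{t>0}U$ is an $H^2_{\rm loc}$ solution on $\R\times B$, and it must vanish. Then $U=0$ on $\R\times\Omega_W$, and $S\one_{B'}=0$. By symmetry, $Sg$ vanishes on $B'$ for every $g$, and the same argument gives $Sg=0$.

The kernels are continuous by Lemma \ref{uniform}. So $O=\{K\ne0\}$ is a dense open subset of $\Omega_W^2$, and likewise of $\Omega_{\hat W}^2$. Hence $\Omega_W=\Omega_{\hat W}$. Since $K_n$ commutes with $H_n$, passing to the limit gives
\[
(\Delta_x-\Delta_y)K=(W(x_1)-W(y_1))K
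\]
in the sense of distributions on $\Omega_W^2$. The same holds for $\hat K$ and $\hat W$. On each component of $O$ we have $\hat K=\pm K$. Therefore $(\hat W-W)(x_1)=(\hat W-W)(y_1)$ almost everywhere on $O$, and so on a dense set. It follows that $\hat W-W$ has the same value $c$ at all its continuity points.

Finally, using $\cosh(t(\hat H_n-c)^{1/2})$ we see that $\hat K\in\mathcal C$. There is a point $x$ with $K(x,x)=\hat K(x,x)>0$. Near $(x,x)$ both kernels are positive, so they agree. As $K-\hat K\in\mathcal C$, we conclude that $K=\hat K$.
\end{proof}

\subsection{Shifting the chemical potential}

The next step is modelled on the convergence of types argument of extreme value theory \cite{Gne}.

\begin{lemma}\label{types}
Let $\mu_n\to\infty$, $W_{\mu_n}\to W$ and $\inf W<t<\sup W$. Put
\[
\hat\mu_n=\mu_n+\frac t{w(\mu_n)^2},\qquad\lambda_n=\frac{w(\hat\mu_n)}{w(\mu_n)},\qquad b_n=\frac{r(\hat\mu_n)-r(\mu_n)}{w(\mu_n)} .
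\]
Then $\hat\mu_n\to\infty$, and $\lambda_n$ and $b_n$ are bounded. Suppose that $\lambda_n\to\lambda$, $b_n\to b$ and $W_{\hat\mu_n}\to\hat W$ along a subsequence. If $\lambda=0$, then $\hat W\ge0$. If $\lambda>0$, then
\begin{equation}\label{self}
\hat W(s)=\lambda^2\big(W(b+\lambda s)-t\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{signs}, $\liminf w(\mu_n)^2\mu_n\ge-\inf W$. So $\hat\mu_n/\mu_n$ is bounded away from $0$, also when $t<0$. The numbers $b_n=\inf\{s:W_{\mu_n}(s)\le t\}$ are bounded because $W-t$ takes both signs. By definition,
\begin{equation}\label{exact}
W_{\hat\mu_n}(s)=\lambda_n^2\big(W_{\mu_n}(b_n+\lambda_ns)-t\big).
\end{equation}
Suppose that $\lambda_n\to\infty$ along a subsequence. Then $W_{\mu_n}(s)-t=\lambda_n^{-2}W_{\hat\mu_n}((s-b_n)/\lambda_n)$ and Lemma \ref{tight} give $W\ge t$, which is false. If $\lambda_n\to0$, then \eqref{exact} and Lemma \ref{tight} give $\hat W\ge0$. If $\lambda_n\to\lambda>0$, then \eqref{exact} gives \eqref{self}.
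\end{proof}

\emph{Every limit satisfies $W(s)\ge-C(1+|s|)$.} We may assume that $\inf W=-\infty$. Take $t<0$ in Lemma \ref{types}. By Lemma \ref{inverse}, $\hat W=W+c$, so $\lambda>0$. Suppose that $\lambda\ne1$, and let $s_*$ be the fixed point of $s\mapsto b+\lambda s$. For a suitable constant $E$, \eqref{self} says that $Y(y)=W(s_*+y)+E$ satisfies
\begin{equation}\label{homog}
Y(y)=\lambda^2Y(\lambda y).
\end{equation}
Then $Y\to0$ along a geometric sequence tending to $+\infty$, which contradicts $\inf W=-\infty$. So $\lambda=1$, and $W(s+b)-W(s)$ is constant. Choosing $t<W(2)$ ensures that $b\ge1$, and the bound follows.

\emph{The set $\mathcal L$ has one element.} Proposition \ref{conv} now applies to every limit. By Lemma \ref{inverse}, any two elements have the form $(W,\theta)$ and $(W+c,\hat\theta)$, with
\[
f_\theta(H_W)=f_{\hat\theta}(H_W+c)\ne0 .
\]
Hence $f_\theta(E)=f_{\hat\theta}(E+c)$ on a dense subset of $(\inf W,\infty)$. If $\theta=0$, this interval contains $0$, because the kernel is non-zero and $H_W$ has no eigenvalues. In all cases it follows that $\hat\theta=\theta$ and $c=0$.

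Thus $\theta_\mu\to\theta$ and $W_\mu\to W$, and Lemma \ref{types} holds with $\hat W=W$.

\subsection{The self-similar profiles}

By \eqref{signs}, $W\ge0$ on $(-\infty,0)$ and $W\le0$ on $(0,\infty)$. There are three cases.

\emph{Case $\inf W=-\infty$.} We saw that $\lambda=1$. So for each $t<0$ there is $b(t)\neq0$ with $W(s+b(t))=W(s)+t$. In particular $W$ is finite. The measure $-dW$ is invariant under uncountably many translations, hence under all translations. So $W(s)=-\kappa s$ with $\kappa>0$. Multiplying $w$ by $\kappa^{-1/3}$ gives (A).

\emph{Case $\inf W=-E\in(-\infty,0)$.} Let $t\in(-E,0)$. Then $\lambda>0$, and letting $s\to\infty$ in \eqref{self} gives
\begin{equation}\label{lambda}
\lambda^2=\frac E{E+t}.
\end{equation}
So every $\lambda>1$ occurs. Let $s_*$ be the fixed point as before. Then $Y(y)=W(s_*+y)+E\ge0$ satisfies \eqref{homog}, so $Y(y)=\lambda^{2j}Y(\lambda^jy)$ for all $j$. For $y>0$ this shows that $Y(y)<\infty$. For $y<0$ it shows that $Y(y)\ge\lambda^{2j}E$ for large $j$, so $Y(y)=\infty$. Hence $s_*=\sigma$, which does not depend on $t$.

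Therefore \eqref{homog} holds for all $\lambda>1$ with the same $Y$, and $W(s)=a(s-\sigma)^{-2}-E$ for $s>\sigma$, with $a\ge0$. The signs of $W$ force $\sigma=-\sqrt{a/E}$. Multiplying $w$ by $E^{-1/2}$ gives (B).

\emph{Case $\inf W=0$.} Here $\theta>0$, because the limit is non-empty. Suppose that $W(s_1)>0$ for some $s_1>\sigma$, and take $t=W(s_1)/2$. Then $b>\sigma$. If $\lambda>0$, \eqref{self} gives $\inf W=-\lambda^2t<0$. If $\lambda=0$, \eqref{exact} gives $W\equiv0$, because the $W_{\mu_n}$ are eventually uniformly bounded near $b$. Both are contradictions. So $W=0$ on $(\sigma,\infty)$, which is (Z).

This proves Theorem \ref{T2}. \qed

\section{Domains of attraction and power law potentials}\label{S5}

We prove Theorem \ref{T3}. If $W_\mu$ converges to (A) or (B), the gas at $T=0$ converges, so Lemma \ref{types} applies with $\hat W=W$ and $\lambda>0$.

\subsection{The Bessel and hard-edge classes}

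Suppose that $s_0=0$ and $s^2v(s)\to a$. With $w=\mu^{-1/2}$ we have $w^2v(ws)\to a/s^2$ for $s>0$, while $w^2v(ws)=\infty$ for $s\le0$. Hence $r/w\to\sqrt a$, and $W_\mu$ converges to (B).

Conversely, suppose that $W_\mu$ converges to (B), and put $\varepsilon(\mu)=w(\mu)^{-2}$. We first show that $\varepsilon(\mu)\sim\mu$. By \eqref{signs}, $\liminf\mu/\varepsilon(\mu)\ge1$. By \eqref{lambda} with $E=1$ and $t=-1/2$,
\[
\varepsilon\big(\mu-\tfrac12\varepsilon(\mu)\big)\big/\varepsilon(\mu)\to\tfrac12 .
\]
Fix $\eta\in(0,\frac12)$. Choose $\mu_*$ so that for $\mu\ge\mu_*$ this ratio is at most $\frac12+\eta$ and $w\le1+|r|$. Start at $\mu_0=\mu>\mu_*$ and put $\mu_{j+1}=\mu_j-\frac12\varepsilon(\mu_j)$. Since $\varepsilon$ is bounded away from $0$ on $[\mu_*,\mu]$, the sequence falls below $\mu_*$ after finitely many steps. Therefore
\[
\mu-\mu_*\le\tfrac12\varepsilon(\mu)\sum_{j\ge0}(\tfrac12+\eta)^j=\frac{\varepsilon(\mu)}{1-2\eta}.
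\]
This proves $w^2\mu\to1$. Next,
\[
\frac{r(4\mu)-r(\mu)}{w(\mu)}=\inf\{s:W_\mu(s)\le3w^2\mu\}\longrightarrow-\frac{\sqrt a}2 .
\]
Summing over $\mu,4\mu,16\mu,\dots$ gives $r(\mu)-s_0=(\sqrt a+o(1))\mu^{-1/2}$. So $s_0$ is finite, and hence $s_0=0$. Finally, evaluate $W_\mu$ at $(\mu^{-1/2}-r)/w\to1-\sqrt a$. This gives $\mu^{-1}v(\mu^{-1/2})\to a$, which proves (i).

\subsection{The Airy class}

Suppose that $v\to\infty$ at $s_0$ and that \eqref{mises} holds. Put $\ell=|\tilde v'|^{-1/3}$. Then $\ell'\to0$ and $v-\tilde v=o(\ell^{-2})$ at $s_0$. If $s_0=0$, then $\ell(0+)=0$, since otherwise $v$ would be bounded near $0$. In both cases, therefore, $\ell(s)=o(|s|)$.

Since $v\to\infty$, we have $r>s_0$, and $w=\ell(r)$ is a local scale. As $\ell'\to0$, we have $\ell(r+wy)/w\to1$ locally uniformly in $y$. Integrating $\tilde v'=-\ell^{-3}$ gives
\[
w^2\big(v(r+wy)-\tilde v(r)\big)\to-y .
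\]
For every $y>0$ we have $v(r-wy)>\mu\ge v(r+wy)$. So $w^2(\mu-\tilde v(r))\to0$, and $W_\mu(y)\to-y$.

The converse is an analogue of the theorem of Balkema and de Haan for the Gumbel law \cite{BdH}. Suppose that $W_\mu(s)\to-s$. By monotonicity the convergence is locally uniform. As $v(r-w)$ is finite, $r(\mu)>s_0$ for all large $\mu$. So $v\to\infty$ at $s_0$.

Start from a large $\mu_0$ and put $w_j=w(\mu_j)$, $r_j=r(\mu_j)$ and $\mu_{j+1}=\mu_j+w_j^{-2}$. Since $w\le1+|r|$, we have $\mu_j\to\infty$ and $r_j\to s_0$. For $t=1$, \eqref{self} forces $\lambda=1$ and $b=-1$. Thus
\[
w_{j+1}\sim w_j,\qquad r_j-r_{j+1}\sim w_j .
\]
Let $P_j(s)=\mu_j-(s-r_j)w_j^{-3}$. On $[r_{j+1},r_j]$, both $v-P_j$ and $v-P_{j+1}$ are $o(w_j^{-2})$, and $P_{j+1}'-P_j'=o(w_j^{-3})$. Fix a smooth function $\chi$ which equals $0$ near $0$ and $1$ near $1$. For large $j$ define
\[
\tilde v(s)=P_j(s)+\chi\Big(\frac{r_j-s}{r_j-r_{j+1}}\Big)\big(P_{j+1}(s)-P_j(s)\big),\qquad r_{j+1}\le s\le r_j .
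\]
This function is smooth, because it equals $P_j$ near $r_j$. On $[r_{j+1},r_j]$ it satisfies $\tilde v'\sim-w_j^{-3}$, $\tilde v''=o(w_j^{-4})$ and $v-\tilde v=o(w_j^{-2})$. This gives \eqref{mises}, and Theorem \ref{T3} is proved. \qed

\subsection{Power law potentials in any dimension}

We prove Corollary \ref{C2}. The cases $\gamma\le2$ follow from Theorem \ref{T3}(i). For $\gamma>2$ put $\beta=(\gamma-2)/3$ and $\tilde v=cs^{-\gamma}$. Then
\[
\tilde v''/|\tilde v'|^{4/3}\asymp s^\beta,\qquad|\tilde v'|^{2/3}\asymp s^{-\gamma+\beta},
\]
so \eqref{mises} holds under the stated assumption.

For sharpness take $v(s)=\lfloor s^{-\beta}\rfloor^{\gamma/\beta}=s^{-\gamma}(1+O(s^\beta))$. Case (B) is impossible because $s^2v(s)\to\infty$. At $\mu=j^{\gamma/\beta}$, the point $r(\mu)$ is the left end of a plateau of length $l_j\asymp j^{-1/\beta-1}$. There $v$ has a jump of size $h_j\asymp j^{\gamma/\beta-1}$. Case (A) would require $l_j/w\to0$ and $w^2h_j\to0$, whereas $l_j^2h_j\asymp1$. By Theorem \ref{T2}, there is no non-empty limit at $T=0$. \qed

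\section{Conclusion}

For a non-negative trap, two ground state energies decide whether the method of images describes the gas at a given point. For a fixed monotone wall observed at its turning surface, the three universality classes of \cite{LLMS} exhaust the non-empty zero temperature limits. Their domains of attraction do not depend on the dimension or on the shape of the $C^1$ box.

Our arguments give no rate of convergence, so for smooth data they do not replace the remainder estimates of \cite{DL,Ivrii}. We have not classified the limits for non-monotone profiles, or for centres away from the turning surface.

\appendix

\section{Uniform convergence of the kernels}\label{AppA}

We prove Lemma \ref{uniform}. By Lemma \ref{compact}(i), $\rho_n\to0$ in $L^1$ on bounded subsets of $\{x_1<\sigma\}$. Let $\Phi_n(x)=K_n^{1/2}(x,\cdot)\in L^2$, so that $K_n(x,y)=\langle\Phi_n(x),\Phi_n(y)\rangle$ and $\rho_n=\|\Phi_n\|^2$.

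Let $u=K_n^{1/2}g$ with $\|g\|\le1$. By Lemma \ref{local} and the Cauchy--Schwarz inequality, $|u|+|H_nu|\le C$ on each ball, uniformly in $n$ and $g$. On compact subsets of $\Omega_W$ we get $|\Delta u|\le C$ for large $n$, and then $|\nabla u|\le C$ by the interior gradient estimate. So the $\Phi_n$ are uniformly Lipschitz on such sets, and $K_n\to K$ locally uniformly on $\Omega_W^2$.

It remains to control $\rho_n$ near a point $y$ with $y_1\le\sigma$. Let $A$ be the operator in the proof of Lemma \ref{local}, for $V_n$ and a large ball. By \eqref{dom}, $|u|-e^{t\Delta}|u|\le|u-e^{-tA}u|$. Dividing by $t$ and letting $t\downarrow0$ gives Kato's inequality $-\Delta|u|\le|Au|$ on $\R^d$. Near $y$ we have $|Au|\le C$. So at almost every $x$ near $y$, $|u(x)|$ is at most its average over $B(x,2\eta)$ plus $C\eta^2$. Taking the supremum over a countable dense set of $g$, we find
\[
\sqrt{\rho_n(x)}\le\frac1{|B(x,2\eta)|}\int_{B(x,2\eta)}\sqrt{\rho_n}+C\eta^2 .
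\]
Let $\omega(\eta)=\limsup_n\|\sqrt{\rho_n}\|_{L^\infty(B(y,\eta))}$, which is finite. If $|x-y|<\eta$, then $B(y,\eta)\subset B(x,2\eta)\subset B(y,3\eta)$. At least half of $B(y,\eta)$ lies in $\{x_1<\sigma\}$. Hence
\[
\omega(\eta)\le(1-2^{-d-1})\,\omega(3\eta)+C\eta^2,
\]
and $\omega(\eta)\to0$ as $\eta\to0$. Since $|K_n(x,y)|^2\le\rho_n(x)\rho_n(y)$, a covering argument finishes the proof. \qed

\section{The limiting Hamiltonians}\label{AppB}

We prove Proposition \ref{conv}.

\subsection{Self-adjointness and convergence}

Let $u\in D(H_W)$ and let $\chi\in C_c^\infty(\R^d)$ be real. Then $\chi^2u$ is a limit of functions in $C_c^\infty(\Omega_W)$ for the norm $\|\cdot\|_{H^1}+\||W|^{1/2}\cdot\|$. To see this, cut off near $x_1=\sigma$ using Hardy's inequality, and then mollify. Hence
\begin{equation}\label{parts}
\langle\chi^2u,H_Wu\rangle=\int_{\Omega_W}\nabla(\chi^2\bar u)\cdot\nabla u+W\chi^2|u|^2 .
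\end{equation}

Let $\zeta\notin\R$. We show that $H_W-\zeta$ is injective, by the cut-off argument used for Sears' theorem \cite{BS}. Let $H_Wu=\zeta u$ and $\chi_L=\chi(\cdot/L)$, where $\chi=1$ near $0$. The real part of \eqref{parts} and the lower bound on $W$ give $\|\chi_L\nabla u\|^2\le CL$ for $L\ge1$. The imaginary part then gives $|\operatorname{Im}\zeta|\,\|\chi_Lu\|^2\le CL^{-1/2}$. So $u=0$.

Now let $V_n\to W$. Such sequences exist: take $\max(W(x_1),-n)$ on $\Omega_W$ and $\infty$ elsewhere. The functions $u_n=(H_n-\zeta)^{-1}g$ are bounded in $L^2$. By \eqref{ims} and tameness, $\|\nabla(\chi u_n)\|^2+\int|V_n||\chi u_n|^2$ is bounded for every $\chi$. Let $u$ be a weak limit point. It lies in $H^1_{\rm loc}(\R^d)$ and vanishes on $\{x_1<\sigma\}$. By Rellich's theorem and Fatou's lemma, $|W||u|^2$ is integrable on bounded subsets of $\Omega_W$. Testing against $C_c^\infty(\Omega_W)$ gives $(-\Delta+W-\zeta)u=g$ in $\Omega_W$.

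So $H_W-\zeta$ is bijective, and its inverse $\mathcal R(\zeta)$ is the weak limit of $(H_n-\zeta)^{-1}$. In particular $\mathcal R(\zeta)^*=\mathcal R(\bar\zeta)$, so $H_W$ is self-adjoint. Once we know that $H_W$ has no eigenvalues, Lemmas \ref{compact}(ii) and \ref{uniform} give the convergence of the kernels.

\subsection{The spectrum}

Let $d=1$. If $\inf W$ is finite, letting $L\to\infty$ in \eqref{parts} gives $\langle u,(H_W-\inf W)u\rangle\ge\|u'\|^2$. So there is no spectrum below $\inf W$, and $\inf W$ is not an eigenvalue.

Let $E>\inf W$, and let $u\ne0$ be a real solution of $u''=-Qu$, where $Q=E-W$. Near $+\infty$ the function $Q$ is positive and non-decreasing, and $Q(s)\le Cs$. There $u'^2+Qu^2$ is non-decreasing, since its derivative is the measure $u^2\,dQ$. So it is bounded below by a constant $c>0$. Testing the equation against $\chi^2u$, with a cut-off $\chi$ supported in $[L,4L]$, gives
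\[
cL\le\int_{2L}^{3L}(u'^2+Qu^2)\le CL\int_L^{4L}u^2
\]
for large $L$. Thus $u$ is not square integrable near $+\infty$, and $E$ is not an eigenvalue.

Suppose that $E$ lies in the resolvent set. For every $g\in C_c^\infty(\sigma,\infty)$, the function $(H_W-E)^{-1}g$ then vanishes to the right of the support of $g$. By the symmetry of the resolvent, it also vanishes to the left. So it has compact support, and $\int gu=0$ for every solution $u$. This is absurd, since $g$ is arbitrary. Hence $E$ lies in the spectrum.

For $d\ge2$, $H_W$ extends the self-adjoint tensor sum of the one-dimensional operator and $-\Delta_{x'}$, so the two operators coincide. The statements about the spectrum follow. \qed

\end{document}
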